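# Steady states of the derivative matching closure at high order: a sharp threshold for scalar cubic drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative matching closes the moment equations of a stochastic system by writing higher order moments as products of powers of lower order ones. It is designed to be accurate for short times. We ask whether raising the order of truncation also recovers the stationary moments of a scalar stochastic differential equation with confining polynomial drift and additive noise. For a cubic drift $f_3x^3+f_2x^2+f_1x+f_0$ whose stationary moments are all positive, the closed equations have steady states converging to these moments if and only if $9f_2^2<32f_1f_3$. When $f_2\ne0$ we also find the rate. For almost every drift of each odd degree five or more, all steady states of high order stay a fixed distance from the stationary moments. For the overdamped pendulum, the trigonometric closure has a unique positive steady state, which converges factorially fast. The results concern the existence and location of steady states, not their stability.

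## I. Introduction

The moments of a nonlinear stochastic system usually obey an infinite chain of coupled equations. A moment closure keeps the moments up to an order $M$ and expresses the others through them [1]. When the outcome is not accurate enough, the usual remedy is to increase $M$.

Derivative matching was introduced by Singh and Hespanha for population models and chemical reactions [2], [3]. For the stochastic logistic model they obtained a unique positive steady state, and they found that accuracy improves with the order. Ghusinga, Soltani, Lamperski, Dhople and Singh [4] carried the method to polynomial and trigonometric stochastic differential equations (SDEs). They proved that two time derivatives are matched at a deterministic initial condition, and left the error analysis open. Their setting differs from the earlier ones in an important way: under additive noise the state takes both signs, while the closure extrapolates the logarithms of the moments.

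Less is known about the limit $M\to\infty$. The validity of several closures, including derivative matching, has been compared numerically [5]. Bender, Karapoulitidis and Klevansky [6] computed high order cumulant truncations of the stationary equations for monomial potentials and observed convergence to wrong limits. A linear truncation for the even quartic potential can be analyzed by continued fractions [7]. On the torus, Bal, Ma, Zhang and Zhang [8] proved convergence on finite time intervals for closures that are consistent and locally Lipschitz, uniformly in the order. We know of no earlier theorem that decides when the steady states of derivative matching converge.

Here we study this question for scalar SDEs with additive noise. For cubic drifts with positive stationary moments, convergent steady states exist exactly when $9f_2^2<32f_1f_3$. This inequality involves neither the noise intensity nor the constant force. Convergence holds even though, for $f_2\neq0$, the closure formula applied to the exact moments is wrong by a doubly exponential factor. For almost every confining drift of higher degree, convergence fails.

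The proofs start from the known representation of solutions of the stationary equations by contour integrals [7], [9]. We continue these solutions analytically in the order of the moment, as is done for monomial potentials in [10], and estimate high differences by contour integration in the manner of Rice's method [11]. The new ingredient is a resonance. The negative half-line adds a small term with sign $(-1)^m$ to the logarithm of the $m$th moment, and the closure amplifies it by about $2^M$. Near the true moments, this term can be cancelled only by products of contributions from complex rays. We determine when that is possible.

Section II describes the stationary equations and their solutions. Section III states and proves the two main theorems. Section IV treats a double well and the overdamped pendulum, and Section V concludes.

*Notation:* Angled brackets denote expectation, and vectors are bold. We write $N=M+1$ and $n=N/2$. The letters $C$ and $\eta$ denote positive constants that may depend on the SDE but not on $M$.

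## II. Stationary Moment Equations of an SDE

Consider a scalar SDE with nonzero additive noise whose drift is a polynomial of odd degree at least three with negative leading coefficient. After rescaling state and time, it reads

$$dx=\Big(-x^{D-1}+\sum_{j=1}^{D-1}a_jx^{D-1-j}\Big)dt+\sqrt2\,dw_t,\qquad D=2d\ge4. \tag{1}$$

Write the drift as $-V'$ with $V(0)=0$. The stationary density is proportional to $e^{-V}$, and we denote its moments by $\mu_m=\langle x^m\rangle$. By Itô's formula, the $m$th moment equation is at rest when

$$\nu_{m+D-2}=\sum_{j=1}^{D-1}a_j\nu_{m+D-2-j}+(m-1)\nu_{m-2},\qquad \nu_0=1. \tag{2}$$

The closure of order $M$ in [4] keeps the equations $m=1,\dots,M$. For $\overline m>M$ it sets

$$\nu_{\overline m}=\prod_{p=1}^M\nu_p^{\alpha_p(\overline m)},\qquad\text{where}\quad \sum_{p=1}^M\alpha_p(\overline m)\binom ps=\binom{\overline m}s,\quad s=1,\dots,M. \tag{3}$$

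Thus $\alpha_p$ is the Lagrange basis polynomial of the node $p$ among the nodes $0,\dots,M$. It takes integer values at $M+1$ consecutive integers, hence at all integers, and its $N$th difference vanishes. So, when $\nu_1,\dots,\nu_M$ are nonzero, the required instances of (3) are equivalent to

$$\prod_{m=0}^N\nu_{m+l}^{(-1)^m\binom Nm}=1,\qquad l=0,\dots,D-3. \tag{4}$$

The closure commutes with $x\mapsto\lambda x$ for real $\lambda\neq0$, so the normalization (1) loses nothing.

A *steady state of order $M$* is a real solution of (3) and of (2) for $m\le M$. Its *error* is $\max_{1\le m\le D-2}|\nu_m-\mu_m|$. By (2), this controls the error of every fixed moment. We call the closure *convergent* if it has steady states, for all large $M$, whose errors tend to zero. We say it has a *gap* if there is $\eta>0$ such that, for all large $M$, no steady state has error below $\eta$.

We will use the saddle-point formula in the following form. Let $h_0$ be real analytic on a compact interval, with a unique maximum at an interior point $v_0$ and $h_0''(v_0)<0$. Let holomorphic functions $h\to h_0$ and $g\to g_0$ converge uniformly on a complex neighborhood of the interval, and let $s\to\infty$ with $|\arg s|\le\pi/4$. Then

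$$\int g\,e^{sh}\,dv=\big(g_0(v_0)+o(1)\big)\sqrt{\frac{2\pi}{s|h_0''(v_0)|}}\;e^{sh(v_*)}, \tag{5}$$

where $v_*$ is the critical point of $h$ near $v_0$. This is Laplace's method on the path translated through $v_*$.

Put $\zeta=e^{2\pi i/D}$. For $k$ modulo $D$, define

$$G_k(s)=\int_0^\infty x^se^{-V(\zeta^kx)}\,dx.$$

**Lemma 1.** *For large $s$ with $|\arg s|<\pi/4$, the function $G_0$ has a holomorphic logarithm of size $O(|s|\log|s|)$. Moreover $G_k=G_0e^{F_k}$, with $F_k$ holomorphic and*

$$F_k(s)=\sum_{j=1}^{D-1}A_j(\zeta^{-jk}-1)s^{1-j/D}+o(1). \tag{6}$$

*Here $A_j$ equals $a_j/(D-j)$ plus a polynomial in $a_1,\dots,a_{j-1}$. It is homogeneous of degree $j$ when each $a_k$ has weight $k$, and*

$$A_1=\frac{a_1}{D-1},\qquad A_2=\frac{a_2}{D-2}+\frac{a_1^2}{2D}.$$

*Proof.* Rotate the ray and substitute $x=s^{1/D}e^v$. With $\epsilon=\zeta^{-k}s^{-1/D}$, this gives

$$G_k(s)=s^{(s+1)/D}\int_{\mathbb R}e^{v+sh(v)}dv,\qquad h(v)=v-\frac{e^{Dv}}D+\sum_{j=1}^{D-1}\frac{a_j\epsilon^j}{D-j}e^{(D-j)v}.$$

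For small $\epsilon$ and large $|v|$ we have $\operatorname{Re}(sh)\le-\eta|s||v|$, so the tails are negligible and (5) applies with $v_0=0$. The critical value of $h$ is holomorphic in the variables $a_j\epsilon^j$. Write it as $-1/D+\sum_{j\ge1}A_j\epsilon^j$. Expanding $h$ at $v=0$ gives the stated properties of the $A_j$. In the ratio $G_k/G_0$ the term $j=D$ cancels, and later terms contribute $o(1)$. ∎

For $\mathbf c=(c_1,\dots,c_{d-1})\in\mathbb C^{d-1}$, set

$$c_0=1,\qquad c_{-k}=\overline{c_k},\qquad c_d=1+2\operatorname{Re}\sum_{k=1}^{d-1}c_k\zeta^{-k},\qquad y_m(\mathbf c)=\sum_{k\bmod D}c_k\zeta^{km}G_k(m).$$

**Lemma 2.** *For small $\mathbf c$, the real sequence $\nu_m=y_m(\mathbf c)/y_0(\mathbf c)$ solves (2) for all $m\ge1$. The map $\mathbf c\mapsto(\nu_1,\dots,\nu_{D-2})$ is a local diffeomorphism at $\mathbf 0$, and $\mathbf c=\mathbf 0$ gives the stationary moments.*

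*Proof.* The integral of $x^me^{-V}$ along the ray $\zeta^k[0,\infty)$ is $\zeta^{k(m+1)}G_k(m)$. Integration by parts shows that these integrals satisfy the recurrence in (2), except for a boundary term at $m=1$. That term is the same for every ray, and it cancels because $\sum_kc_k\zeta^{-k}=0$. Also $y_m(\mathbf 0)=\int_{\mathbb R}x^me^{-V}dx$.

By (6) and Cauchy's estimate, $F_k(m+1)-F_k(m)\to0$. Evaluate the $D$ sequences $\zeta^{km}e^{F_k(m)}$ at $D$ consecutive large indices, and normalize each by its first value. The resulting matrix tends to an invertible Vandermonde matrix, so the sequences are linearly independent.

If a variation of $\mathbf c$ lies in the kernel of the differential, then by (2) the variation of $y$ is proportional to $y(\mathbf 0)$. Since $c_0$ is fixed, independence forces the variation to vanish. ∎

## III. Convergence of the Derivative Matching Closure

**Theorem 1.** *Let $D=4$, and suppose that all $\mu_m$ are positive. Put $\Lambda=9a_1^2+32a_2$. The closure is convergent if $\Lambda<0$ and has a gap if $\Lambda\ge0$.*

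*If $\Lambda<0$ and $a_1\ne0$, a fixed neighborhood of $(\mu_1,\mu_2)$ contains exactly two steady states for every large $M$. Each has error*

$$\exp\Big(\frac{\Lambda}{32\sqrt2}\sqrt M+O(M^{1/4})\Big). \tag{7}$$

*If $\Lambda<0$ and $a_1=0$, then for every large $M$ some steady state has error at most $\exp(a_2\sqrt M+O(M^{1/4}))$.*

Before normalization, the condition $\Lambda<0$ reads $9f_2^2<32f_1f_3$.

**Theorem 2.** *For each even $D\ge6$ there is a nonzero polynomial $P_D$ with the following property. If $P_D(a_1,\dots,a_{D-1})\ne0$ and no $\mu_m$ vanishes, then the closure has a gap. For quintic drifts one may take $P_6=a_1$.*

Each $\mu_m$ is a nonzero real analytic function of the coefficients. Theorem 2 therefore covers almost every drift (1) of the given degree.

### A. Reduction to resonant terms

Fix a small $r>0$. Let $\|\phi\|$ denote the supremum of a holomorphic function $\phi$ on the disc $|u-\frac12|<2r$. Define

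$$\mathcal E[g(m)]=2^{-N}\sum_{|m-n|\le rN}\binom Nm g(m),\qquad I(u)=\log2+u\log u+(1-u)\log(1-u).$$

We have $I(\frac12+v)=2v^2+O(v^4)$. For small $\|\phi\|$, the function $\phi-I$ has a unique critical point $u_\phi$ near $\frac12$. Its critical value $\Psi(\phi)$ is holomorphic in $\phi$, with differential $\psi\mapsto\psi(u_\phi)$. Evaluating $\phi$ and its derivatives at $\frac12$, we have

$$\Psi(\phi)=\phi+\tfrac18\phi'^2+\tfrac1{32}\phi'^2\phi''+O(\|\phi\|^4). \tag{8}$$

**Lemma 3.**

*(a) For fixed $0<\theta<2\pi$, we have $\mathcal E[e^{i\theta m}\phi(m/N)]=O(e^{-\eta N}\|\phi\|)$.*

*(b) If $N\to\infty$ and $\|\phi\|\to0$, then $\mathcal E[e^{N\phi(m/N)}]=e^{N\Psi(\phi)}(1+o(1))$.*

*Proof.* Extend $b(s)=2^{-N}\binom Ns$ to complex $s$ by the gamma function. By Stirling's formula,

$$b(Nu)=\big(2\pi Nu(1-u)\big)^{-1/2}e^{-NI(u)}\big(1+O(1/N)\big).$$

By the residue theorem,

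$$\mathcal E[g(m)]=\oint\frac{b(s)g(s)}{e^{2\pi is}-1}\,ds.$$

The contour is a rectangle with vertical sides at half-integers next to $n\pm rN$ and horizontal sides at height $\pm\tau N$, for a small fixed $\tau<r/2$. For small real $\alpha,\beta$ we have $\operatorname{Re}I(\frac12+\alpha+i\beta)\ge\alpha^2-3\beta^2$. So $b$ is exponentially small on the vertical sides and is $O(e^{3\tau^2N})$ on the horizontal ones.

The kernel $e^{i\theta s}/(e^{2\pi is}-1)$ is bounded on the vertical sides. On the horizontal sides it is $O(e^{-\min(\theta,2\pi-\theta)\tau N})$. Taking $\tau$ small proves (a).

For $\theta=0$, the kernel is $O(e^{-2\pi\tau N})$ on the bottom side and $-1+O(e^{-2\pi\tau N})$ on the top side. Move the top side to the real axis. The sum in (b) becomes

$$\int_{n-rN}^{n+rN}b(s)e^{N\phi(s/N)}ds+O(e^{-\eta N}),$$

and (5) gives the result. ∎

We now introduce a short-hand for products of the terms in $y_m$. Let $\mathbf p=(p_k)_{k\not\equiv0}$ be a vector of nonnegative integers, with sum $|\mathbf p|$, and let $\mathbf e_k$ be the unit vectors. Write

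$$\mathbf c^{\mathbf p}=\prod_kc_k^{p_k},\qquad F_{\mathbf p}=\sum_kp_kF_k,\qquad z_j(\mathbf p)=\sum_kp_k(\zeta^{-jk}-1).$$

Call $\mathbf p$ *resonant* if $\sum_kkp_k\equiv d\pmod D$. Its *cost* is

$$\chi(\mathbf p)=-\operatorname{Re}z_1(\mathbf p)=\sum_kp_k\big(1-\cos(\pi k/d)\big).$$

For complex $l$ with $|l|\le rN$, put $S_{\mathbf p}(l)=\mathcal E[e^{F_{\mathbf p}(m+l)}]$. Lemma 3(b) provides a holomorphic logarithm with

$$\log S_{\mathbf p}(l)=N\Psi(\phi)+o(1),\qquad \phi(u)=F_{\mathbf p}(Nu+l)/N, \tag{9}$$

uniformly in $l$. In particular,

$$\log S_{\mathbf p}(l)=A_1z_1(\mathbf p)(n+l)^{1-1/D}+O(N^{1-2/D}). \tag{10}$$

**Lemma 4.** *Suppose that no $\mu_m$ vanishes and that one of the following holds:*

*(i) $a_1>0$, in which case put $T=A_1n^{1-1/D}$;*

*(ii) $D=4$, $a_1=0$, $a_2\ge0$ and $a_3>0$, in which case put $T=a_3n^{1/4}$.*

*Then there are $\delta>0$ and $L\ge d$ such that, for $|\mathbf c|\le\delta$, every $y_m(\mathbf c)$ has the sign of $\mu_m$, and*

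$$2^{-N}\sum_{m=0}^N(-1)^{m+l}\binom Nm\log|y_{m+l}(\mathbf c)|=\sum_{\substack{\mathbf p\text{ resonant}\\|\mathbf p|\le L}}\gamma_{\mathbf p}\mathbf c^{\mathbf p}S_{\mathbf p}(l)+O(e^{-3T}) \tag{11}$$

*for $l=0,\dots,D-3$. Here $\gamma_{\mathbf p}=(-1)^{|\mathbf p|-1}(|\mathbf p|-1)!/\prod_kp_k!$, and the error bound holds in the $C^1$ norm in $\mathbf c$.*

*Proof.* Write $y_m=G_0(m)(1+\xi_m)$, where $\xi_m=\sum_{k\not\equiv0}c_k\zeta^{km}e^{F_k(m)}$. By (6), $\xi_m\to0$ uniformly for bounded $\mathbf c$. Hence, for small $\delta$, the numbers $1+\xi_m$ keep their signs and are bounded away from zero, uniformly in $m$.

By the binomial tail bound, the indices with $|m-n|>rN$ contribute $O(e^{-\eta N})$. So does the term $\log G_0$, by Lemma 3(a) with $\theta=\pi$.

For the remaining indices, $\xi_{m+l}$ and its derivatives in $\mathbf c$ are $O(e^{-\eta T})$. We may therefore replace $\log(1+\xi_{m+l})$ by its Taylor polynomial of a large fixed degree $L$, with error $O(e^{-3T})$.

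In the resulting sum, the monomial $\mathbf c^{\mathbf p}$ carries the factor $(-\zeta^{\sum_kkp_k})^{m+l}$. For resonant $\mathbf p$ this factor is $1$. For every other $\mathbf p$, Lemma 3(a) shows that the term is exponentially small in $N$. ∎

By (4), the left side of (11) vanishes at a steady state with $|\mathbf c|\le\delta$. If all $\mu_m$ are positive, the converse holds as well. We always take $\delta$ small enough that Lemma 2 applies and $|c_d-1|\le\frac14$.

### B. Cubic drifts

*Proof of Theorem 1.* Here $\zeta=i$ and $c_2=1+2\operatorname{Im}c_1$. The moment $\mu_m$ has the sign of $G_0(m)+(-1)^mG_2(m)$, and the odd moments vanish if $a_1=a_3=0$. By (6), positivity therefore forces either $a_1>0$, or $a_1=0$ and $A_3=a_3>0$.

A resonant vector has even cost $p_1+p_{-1}+2p_2$. The resonant vectors of cost $2$ are $\mathbf e_2$, $2\mathbf e_1$ and $2\mathbf e_{-1}$. Put $R=S_{\mathbf e_2}$ and $S=S_{2\mathbf e_1}$. Note that $R(l)>0$ for real $l$.

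*Case 1: $a_1>0$.* By (10) and (11), the closure equations for $|c_1|\le\delta$ take the form

$$c_2R(l)-\operatorname{Re}\big(c_1^2S(l)\big)=O(e^{-3T}),\qquad l=0,1, \tag{12}$$

with $R(l)=e^{-2T+o(T)}$. Let $\rho=S/R$. Since $z_1(2\mathbf e_1)-z_1(\mathbf e_2)=-2i$, Cauchy's estimate in (10) gives

$$\rho(1)/\rho(0)=1-\tfrac32iA_1n^{-1/4}(1+o(1)).$$

Set $Z=\rho(0)c_1^2$, and divide (12) by $R(l)$. The equation for $l=0$ becomes $\operatorname{Re}Z=c_2+o(1)$. The difference of the two equations, divided by $\frac32A_1n^{-1/4}$, becomes $\operatorname{Re}\big((-i+o(1))Z\big)=o(1)$. Solving this real linear system for $Z$ shows that (12) is equivalent to

$$\rho(0)c_1^2=1+2\operatorname{Im}c_1+\varepsilon_N(c_1),\qquad\|\varepsilon_N\|_{C^1}\to0. \tag{13}$$

It remains to estimate $|\rho(0)|$. If $F_{\mathbf p}(s)=\beta_1s^{3/4}+\beta_2s^{1/2}+\beta_3s^{1/4}+o(1)$, then (8) and (9) give

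$$\begin{aligned}\log S_{\mathbf p}(0)&=F_{\mathbf p}(n)+\tfrac n4F_{\mathbf p}'(n)^2+\tfrac{n^2}8F_{\mathbf p}'(n)^2F_{\mathbf p}''(n)+O(1)\\&=\beta_1n^{3/4}+\big(\beta_2+\tfrac9{64}\beta_1^2\big)n^{1/2}+\big(\beta_3+\tfrac3{16}\beta_1\beta_2-\tfrac{27}{2048}\beta_1^3\big)n^{1/4}+O(1).\end{aligned}$$

For $R$, the triple $(\beta_1,\beta_2,\beta_3)$ is $(-2A_1,\,0,\,-2A_3)$. For $S$, it is $(-2(1+i)A_1,\,-4A_2,\,-2(1-i)A_3)$. Since $4A_2+\frac9{16}A_1^2=\Lambda/16$, we obtain

$$\log|\rho(0)|=-\frac{\Lambda}{16}n^{1/2}+\Big(\frac32A_1A_2-\frac{81}{256}A_1^3\Big)n^{1/4}+O(1). \tag{14}$$

If $\Lambda>0$, then $\rho(0)\to0$. If $\Lambda=0$, then $A_2<0$, so the second coefficient in (14) is negative and again $\rho(0)\to0$. In both cases (13) has no solution with $|c_1|\le\delta$ for large $M$. Lemma 2 gives a gap.

If $\Lambda<0$, then $|\rho(0)|\to\infty$. Equation (13) splits into the two equations

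$$c_1=\pm\rho(0)^{-1/2}\big(1+2\operatorname{Im}c_1+\varepsilon_N(c_1)\big)^{1/2}.$$

For large $M$, each right side is a contraction of the disc $|c_1|\le\delta$. Hence there are exactly two solutions, and both have modulus comparable to $|\rho(0)|^{-1/2}$. Lemma 2 and (14) give (7).

*Case 2: $a_1=0$ and $a_2\ge0$.* Now (8) and (9) give $\log S_{\mathbf p}(0)=F_{\mathbf p}(n)+O(1)$. With $T=a_3n^{1/4}$, it follows that

$$|S_{\mathbf p}(0)|\le Ce^{-\chi(\mathbf p)T},\qquad R(0)\ge e^{-2T}/C.$$

At a steady state, (11) with $l=0$ therefore gives $c_2\le C|c_1|^2+o(1)$. This is impossible for small $c_1$ and large $M$, so there is a gap.

*Case 3: $a_1=0$ and $a_2<0$.* Here $\operatorname{Re}F_1(m)=|a_2|\sqrt m+O(m^{1/4})$ is eventually increasing, and $F_2(m)\to-\infty$. Write

$$Y_m=\frac{y_m}{G_0(m)}=1+\operatorname{Re}v_m+(-1)^mc_2e^{F_2(m)},\qquad v_m=2c_1i^me^{F_1(m)}.$$

Take $v=v_{N+1}$ as the unknown. For $p=0,1,2,3$, the affine function $Y_{N+1-p}$ of $v$ tends to $1+\operatorname{Re}(i^{-p}v)$. The set $\Omega$ where all four are positive is thus a quadrilateral close to the square $|\operatorname{Re}v|,|\operatorname{Im}v|<1$. Its sides $p=0,2$ are opposite, and so are its sides $p=1,3$. On $\overline\Omega$ we have

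$$|c_1|\le e^{-\operatorname{Re}F_1(N+1)}=\exp\big(a_2\sqrt M+O(M^{1/4})\big). \tag{15}$$

We claim that $y_0,\dots,y_{N-3}$ are positive on $\overline\Omega$ for large $N$. Fix a large $m_0$. For $m_0\le m\le N-2$, the numbers $|v_m|,\dots,|v_{m+3}|$ are at most $2$. Hence $Y_m\le4$ and $Y_{m+1}+Y_{m+3}\ge1$. If $y_{m+1}$ and $y_{m+3}$ are nonnegative, the recurrence in (2) gives

$$my_{m-1}=y_{m+3}+|a_2|y_{m+1}-a_3y_m\ge\min\{G_0(m+3),|a_2|G_0(m+1)\}-4a_3G_0(m).$$

The right side is positive. Indeed, $G_0$ is the moment sequence of a measure with unbounded support in $[0,\infty)$, so $G_0(m+1)/G_0(m)\to\infty$. Downward induction proves the claim for indices at least $m_0$. For the finitely many smaller indices, it follows from (15) and $\mu_m>0$.

On $\Omega$, take logarithms in (4) and form linear combinations. The closure equations become

$$\sum_{p=0}^{N+1}(-1)^p(k-p)B_p\log y_{N+1-p}=0,\qquad k=1,2,\qquad B_p=\binom{N+1}p.$$

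Put $\ell_p=\log Y_{N+1-p}$. Up to functions continuous on $\overline\Omega$, the two left sides are

$$\ell_0-B_2\ell_2+2B_3\ell_3,\qquad 2\ell_0-B_1\ell_1+B_3\ell_3.$$

Join the map formed by the two left sides to $(\ell_0-\ell_2,\ \ell_3-\ell_1)$ by a straight homotopy. The four $\ell_p$ are bounded above, and zeros of the homotopy cannot approach $\partial\Omega$:

- If $\ell_0\to-\infty$, then $\ell_2$ stays bounded, and the first component tends to $-\infty$.
- If $\ell_3\to-\infty$, then $\ell_1$ stays bounded, and the second component tends to $-\infty$.
- Otherwise $\ell_1$ or $\ell_2$ tends to $-\infty$, and one component tends to $+\infty$.

The final map has exactly one zero, which is nondegenerate. By homotopy invariance of the Brouwer degree, the closure equations have a solution in $\Omega$. Lemma 2 and (15) bound its error. ∎

**Remark 1.** Let $a_1>0$, with all $\mu_m$ positive. At $\mathbf c=\mathbf 0$, the right side of (11) is $e^{-2T+o(T)}$. So if $\widehat\mu_{M+1}$ is obtained by applying (3) to the exact moments, then

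$$\big|\log(\widehat\mu_{M+1}/\mu_{M+1})\big|=2^{M-o(M)}.$$

The convergence in Theorem 1 therefore cannot come from consistency of the closure. It comes from the quadratic term in (12). ∎

**Remark 2.** Positivity cannot be dropped from Theorem 1. Suppose that $a_1>0$, that no moment vanishes, and that some are negative. Only finitely many are negative; let $s$ be the first such index. Take $N=2^k+s$ with $k$ large. Lucas' theorem gives $\binom Nm\equiv\binom sm\pmod2$ for $m<2^k$. The product in (4) with $l=0$ is then negative whenever $|\mathbf c|\le\delta$, so the closure is not convergent. ∎

### C. Drifts of higher degree

The next lemma shows that $J$ terms of (11) cannot cancel in $J$ consecutive equations.

**Lemma 5.** *Fix $J$ and $0<r'<\frac12$. Let $g_1,\dots,g_J$ depend on $N$, be holomorphic on $|l|\le r'N$, and be $o(N)$ there. Suppose that each difference of two of them has the form*

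$$b(n+l)^\beta+o(N^\beta), \tag{16}$$

*where $b\ne0$ and $\beta\in(0,1)$ depend only on the pair. Then, for large $N$ and all complex $\lambda_1,\dots,\lambda_J$,*

$$\max_k|\lambda_ke^{g_k(0)}|\le N^C\max_{l=0,\dots,J-1}\Big|\sum_k\lambda_ke^{g_k(l)}\Big|.$$

*Proof.* We use induction on $J$, the case $J=1$ being trivial. By Cauchy's estimate, $g_1(l)-g_1(0)=o(1)$ for bounded $l$. We may thus divide by $e^{g_1}$ and assume $g_1=0$.

For $k\ge2$, on a smaller disc of radius proportional to $N$,

$$e^{g_k(l+1)}-e^{g_k(l)}=e^{g_k(l)}\,b\beta(n+l)^{\beta-1}(1+o(1))=e^{\tilde g_k(l)},$$

with $\tilde g_k=g_k+O(\log N)$ holomorphic. The functions $\tilde g_k$ again satisfy the hypotheses. Applying the induction hypothesis to the first difference of the sum bounds the terms with $k\ge2$. The value of the sum at $l=0$ then bounds the first term. ∎

*Proof of Theorem 2.* The polynomial $P_D$ is constructed in Step 2 and is divisible by $a_1$. It suffices to treat $a_1>0$, since we may reflect $x$ and multiply $P_D$ by its reflected version. For $P_6=a_1$ no extra factor is needed.

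Suppose that steady states with $|\mathbf c|\le\delta$ exist along a sequence $N\to\infty$. For the vectors occurring in (11), set

$$W_{\mathbf p}=|\gamma_{\mathbf p}\mathbf c^{\mathbf p}S_{\mathbf p}(0)|,\qquad W=\max_{\mathbf p}W_{\mathbf p}.$$

By (10),

$$W_{\mathbf p}=|\mathbf c^{\mathbf p}|\,e^{-\chi(\mathbf p)T+o(T)},\qquad W\ge W_{\mathbf e_d}=e^{-2T+o(T)}. \tag{17}$$

Let $\mathcal D$ be the set of $\mathbf p$ with $W_{\mathbf p}\ge We^{-\log^2N}$. Passing to a subsequence, we may assume that $\mathcal D$ does not depend on $N$. It is invariant under the conjugation $p_k\leftrightarrow p_{-k}$. By (17), its elements have cost at most $2$.

*Step 1: every $\mathbf p\in\mathcal D$ has $p_{\pm(d-1)}=0$.* Suppose that $p_{d-1}\ge1$. The vector $\mathbf p-\mathbf e_{d-1}$ has index sum congruent to $1$ and cost at most $1-\cos(\pi/d)$. It must therefore equal $\mathbf e_1$.

Thus $\chi(\mathbf p)=2$, and (17) forces $W=e^{-2T+o(T)}$ and $|c_1|\ge e^{-o(T)}$. But $d\mathbf e_1$ is resonant, and for $d\ge3$ its cost satisfies

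$$d\big(1-\cos(\pi/d)\big)\le\frac{\pi^2}{2d}<2.$$

Then $W_{d\mathbf e_1}>W$ for large $N$, a contradiction. Conjugation handles the index $-(d-1)$.

*Step 2: if $P_D\neq0$, then $\mathcal D$ has at most $D-2$ elements.* For $D=6$, Step 1 and the cost bound give $\mathcal D\subset\{\mathbf e_3,3\mathbf e_1,3\mathbf e_{-1}\}$.

Let $D\ge8$, and suppose that $|\mathcal D|>D-2$. Then $\mathcal D$ has at least $d$ conjugacy classes. Call a real function on $\mathcal D$ *even* if it is constant on each class. Let $\mathcal A$ be the span of the constant function and the functions $p_k+p_{-k}$ for $1\le k\le d-2$. Its dimension is at most $d-1$, so it is a proper subspace of the even functions.

Extend each $\mathbf p$ by $p_0=-|\mathbf p|$, so that $z_j(\mathbf p)=\sum_{k\bmod D}p_k\zeta^{-jk}$. Consider the even functions $p_kp_{k'}+p_{-k}p_{-k'}$. They determine the symmetric part of $\mathbf p$, and its antisymmetric part up to sign. Hence they separate the classes. If they all belonged to $\mathcal A$, then $\mathcal A$ would be a unital algebra separating the classes, and so would contain every even function.

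There is therefore an even function $t$, orthogonal to $\mathcal A$, for which the matrix

$$Q_{kk'}=\sum_{\mathbf p\in\mathcal D}t_{\mathbf p}\,p_kp_{k'}$$

is nonzero. By Step 1 it has a zero row, so it is not circulant. Its Fourier transform

$$\widehat Q_{jj'}=\sum_{\mathbf p\in\mathcal D}t_{\mathbf p}\,z_j(\mathbf p)z_{j'}(\mathbf p)$$

is thus nonzero for some pair with $j+j'\not\equiv0\pmod D$. This transform is real, is unchanged by $(j,j')\mapsto(-j,-j')$, and vanishes when either index is zero. So we may choose the pair with $j,j'\ge1$ and $j+j'\le D-1$.

Insert (6) into (9) and expand $\Psi$. This gives

$$\sum_{\mathbf p\in\mathcal D}t_{\mathbf p}\log|S_{\mathbf p}(0)|=\sum_{h=1}^{D-1}\Pi_h(A_1,\dots,A_{D-1})\,n^{1-h/D}+O(1), \tag{18}$$

where the real polynomials $\Pi_h$ depend only on $D$, $\mathcal D$ and $t$. By the quadratic term of (8), the coefficient of $A_jA_{j'}$ in $\Pi_{j+j'}$ is a positive multiple of $\widehat Q_{jj'}$. Hence $\Pi_{j+j'}$ is a nonzero polynomial.

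Only finitely many vectors have cost at most $2$. So there are finitely many candidates for $\mathcal D$, namely the conjugation invariant sets of more than $D-2$ such vectors with $p_{\pm(d-1)}=0$. Choose $t,j,j'$ once for each candidate. Define $P_D$ as the product of $A_1\cdots A_{D-1}$ and all the chosen polynomials $\Pi_{j+j'}$. By Lemma 1, the map from the $a_j$ to the $A_j$ is a polynomial bijection, so $P_D$ is a nonzero polynomial in the $a_j$.

If $P_D\neq0$ at the given drift, (18) has modulus at least $\eta N^{1/D}$ for large $N$. On the other hand, for $\mathbf p\in\mathcal D$,

$$\log|S_{\mathbf p}(0)|=\log W-\sum_{k=1}^{d-2}(p_k+p_{-k})\log|c_k|+O(\log^2N).$$

Indices with $c_k=0$ do not occur in $\mathcal D$ and are omitted from this sum. Since $t$ is orthogonal to $\mathcal A$, the left side of (18) is $O(\log^2N)$. This contradiction completes Step 2.

*Step 3: the terms in $\mathcal D$ cannot cancel.* Take distinct $\mathbf p,\mathbf p'\in\mathcal D$. By Fourier inversion, there is a least $j\in\{1,\dots,D-1\}$ with $z_j(\mathbf p)\ne z_j(\mathbf p')$. For $D=6$ this index is $1$. In all cases $A_j\ne0$.

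The formula for the differential of $\Psi$ gives

$$\Psi(\phi)-\Psi(\psi)=(\phi-\psi)(\tfrac12)+o(\|\phi-\psi\|)\qquad\text{as }\phi,\psi\to0.$$

By (9), the difference $\log S_{\mathbf p}-\log S_{\mathbf p'}$ therefore has the form (16), with $\beta=1-j/D$.

By (10), $S_{\mathbf p}(l)/S_{\mathbf p}(0)\to1$ for every fixed $\mathbf p$ and $l$. Together with (11) and (17), this gives

$$\sum_{\mathbf p\in\mathcal D}\gamma_{\mathbf p}\mathbf c^{\mathbf p}S_{\mathbf p}(l)=O\big(We^{-\log^2N}\big),\qquad l=0,\dots,D-3.$$

Since $|\mathcal D|\le D-2$, Lemma 5 yields $W\le N^CWe^{-\log^2N}$, which is false for large $N$. Hence no steady state of large order has $|\mathbf c|\le\delta$, and Lemma 2 gives a gap. ∎

## IV. Examples

### A. Double well

Consider

$$dy=(\lambda y-y^3)\,dt+\sigma\,dw_t,\qquad\sigma>0.$$

Its odd stationary moments vanish, so it is natural to shift the origin before applying (3). Let $x=y+b$ with $b>0$. The law of $y$ is symmetric, so all stationary moments of $x$ are positive. The drift of $x$ has $f_3=-1$, $f_2=3b$ and $f_1=\lambda-3b^2$. By Theorem 1, the closure is convergent if and only if

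$$15b^2>32\lambda.$$

For wells at $y=\pm1$, the origin must therefore lie more than $\sqrt{32/15}\approx1.46$ from the barrier, at every noise level. Placing both wells on the positive axis is not enough.

The case $\lambda=0$ is the cubic example used in [4] to introduce the closure problem. There every shift $b>0$ gives convergence. In contrast, the drift $h-x^3$ has a gap for every $h>0$, by Theorem 1. The drift $-(x-b)^5$ has a gap for every $b>0$, by Theorem 2.

### B. Overdamped pendulum

For trigonometric systems, [4] applies (3) to the moments of $e^{ix}$. Consider the overdamped version of the pendulum studied there,

$$dx=-K\sin x\,dt+\sqrt2\,dw_t,\qquad K>0.$$

On the circle, its stationary moments are $\mu_m=\langle e^{imx}\rangle=I_m(K)/I_0(K)$, where $I_m$ is the modified Bessel function. The stationary equations are

$$\nu_{m+1}=\nu_{m-1}-\frac{2m}K\nu_m,\qquad\nu_0=1. \tag{19}$$

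**Proposition 1.** *For every $K>0$ and $M\ge1$, the closure (3) of (19) has exactly one steady state with $\nu_1,\dots,\nu_M>0$. It satisfies*

$$|\nu_1-\mu_1|\le\max_{m\in\{M,M+1\}}\frac{(K/2)^{2m-1}}{m!\,(m-1)!}.$$

*Proof.* The real solutions of (19) are $\nu_m=\mu_m+(-1)^{m-1}q_mt$, where $t=\nu_1-\mu_1$ and

$$q_0=0,\qquad q_1=1,\qquad q_{m+1}=q_{m-1}+\frac{2m}Kq_m.$$

The values of $t$ for which $\nu_1,\dots,\nu_N$ are positive form a bounded open interval containing $0$. On this interval, the function $\sum_m(-1)^{m-1}\binom Nm\log\nu_m$ increases strictly from $-\infty$ to $+\infty$. Its unique zero is the positive steady state.

Positivity of $\nu_M$ and $\nu_{M+1}$ gives $|t|\le\max_{m\in\{M,M+1\}}\mu_m/q_m$. This is the classical bracketing of a continued fraction by consecutive convergents. The Bessel series gives $\mu_m\le(K/2)^m/m!$, and the recurrence gives $q_m\ge(2/K)^{m-1}(m-1)!$. ∎

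## V. Conclusion

For scalar SDEs with additive noise, the effect of raising the order of derivative matching depends sharply on the drift. For a confining cubic drift with positive stationary moments, convergent steady states exist exactly when $9f_2^2<32f_1f_3$. For almost every confining drift of higher degree, they do not exist. For the overdamped pendulum, the positive steady state converges at every noise level.

Several questions remain open. We have not determined whether the convergent steady states attract solutions of the closed dynamics. Theorems 1 and 2 are asymptotic in $M$ at fixed noise, so they do not rule out good accuracy at low order, and they do not quantify the gap. It would also be interesting to settle the drifts excluded from Theorem 2, and to find the corresponding threshold for systems with several states, such as the Van der Pol oscillator.
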